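\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Dynamic Core Allocation for Malleable Jobs:\\ Closed-Loop Consistency and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a multicore system serving two classes of malleable jobs whose speed-up parameters must be learned from job completions. Bodas, Dorsman, Mandjes and Ravner give a strong consistency theorem for the maximum likelihood estimator under a fixed allocation policy and a finite buffer. We remove both restrictions. For a class of speed-up functions that includes Amdahl's law and the power law, and for every adaptive policy, we obtain a necessary and sufficient condition for consistency and an exponential error bound that holds uniformly in time.

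\medskip\noindent
We then analyze the two learning algorithms of these authors, in which the estimates determine the policy. With an infinite buffer and any load below one, the optimal policy is shown to be an explicit priority rule outside a finite set of states that does not depend on the parameters. Both algorithms are therefore stable, and they are strongly consistent without forced exploration. When the two parameters differ, the algorithm that uses all past data has asymptotically normal estimates and regret $(C^*+o(1))\log T$, for a constant $C^*$ that we identify. No policy achieves a smaller constant on a set of parameters of positive measure.
\end{abstract}

\section{Introduction}

A \emph{malleable} job can run on any number of cores, and this number may be changed while the job is in service. Its processing rate is a concave \emph{speed-up function} of the allocation. A scheduler that wants short response times must therefore weigh the acceleration of one job against the capacity lost by parallelizing it.

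When the speed-up functions are known and job sizes are exponential, Berg, Dorsman and Harchol-Balter \cite{berg17} show that equal sharing ({\sc equi}) is optimal for a single class. For two classes they formulate a Markov decision process (MDP) and propose the near-optimal policy {\sc greedy}$^*$, which maximizes the departure rate and, subject to this, defers the more parallelizable class. Deferring is exactly optimal when one class is sequential and the other is perfectly parallel and no smaller on average \cite{berg20}. For more general workloads, optimal policies are known in scaling limits \cite{berg24,li26}.

Bodas, Dorsman, Mandjes and Ravner \cite{BDMR} study the two-class model with unknown speed-up parameters. Their main result \cite[Theorem~3.1]{BDMR} asserts strong consistency of the maximum likelihood estimator (MLE) when the buffer is finite and one stationary policy is used throughout. It gives no rate. They also propose two algorithms that repeatedly re-estimate the parameters and re-solve the MDP. Their proof relies on identically distributed regeneration cycles, which are lost once the policy is updated, and the convergence of the algorithms is examined by simulation.

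Related questions have been studied in statistics and in adaptive control. Lai and Wei \cite{laiwei} and Jacob \cite{jacob} relate the consistency of least squares under adaptive designs to the divergence of the accumulated information. The criterion of \cite{jacob}, for discrete-time nonlinear regression, is the closest analogue of ours. Van de Geer \cite{geer} obtains Hellinger rates for counting processes from exponential martingales. Control with plug-in estimates goes back to Mandl \cite{mandl}, and in general it need not identify the true parameter \cite{borkar}. Known regret guarantees include logarithmic bounds for finite continuous-time MDPs \cite{gao}, Bayesian bounds of order $\sqrt T$, up to logarithms, for countable MDPs under stability hypotheses \cite{adler}, and bounded regret for the empirical $c\mu$ rule \cite{krish}. Lai \cite{lai} finds sharp logarithmic constants for linear regression models. These guarantees do not cover the present problem, which has unbounded states and costs and a continuum of actions. Even stability is an issue: a scheduler that overestimates a speed-up wastes capacity without being aware of it.

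We make three contributions. First, we extend the consistency theorem to arbitrary adaptive policies and buffers, with an exact criterion and a finite-time bound (Theorem~\ref{thm:est}). The criterion also shows that the statement in \cite{BDMR} needs an identifiability hypothesis (Remark~\ref{rem:fixed}). Second, we prove that both learning algorithms are strongly consistent (Theorem~\ref{thm:alg}). For an infinite buffer, the key is that the optimal policy coincides with {\sc greedy}$^*$ above a level that is uniform in the parameters (Proposition~\ref{prop:struct}). Third, we determine the limit law of the closed-loop estimates and the exact leading term of the regret, and we prove a matching lower bound for all policies (Theorem~\ref{thm:regret}).

Section~\ref{sec:model} sets up the model and Section~\ref{sec:est} treats estimation. Section~\ref{sec:opt} studies the optimal policy, Section~\ref{sec:alg} the learning algorithms, and Section~\ref{sec:concl} lists what remains open.

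\section{Model description, objective, and learning algorithms}\label{sec:model}

This section recalls the setting of \cite{BDMR}, enlarged to allow adaptive policies and an infinite buffer. Throughout, $C$ and $\gamma$ are positive constants whose values may change from line to line.

\subsection{Model description}

There are $c>1$ cores. Jobs of class $i\in\{1,2\}$ arrive in independent Poisson streams of rates $\lambda_i>0$, and their sizes are independent, unobserved and exponential with rate $\mu$. These rates are known. We write
\[
\lambda=\lambda_1+\lambda_2,\qquad \nu=\lambda+c\mu,\qquad \eta=c\mu-\lambda .
\]
Each class has room for $n_{\max}\in\{1,2,\dots,\infty\}$ jobs. The vector $N_t$ counts the jobs present, and $N_0=0$ unless stated otherwise. For a state $n$ we put $|n|=n_1+n_2$, and $e_1,e_2$ are the unit vectors.

A class-$i$ job on $z$ cores is served at speed $s_i(z;p_i)$, where $p=(p_1,p_2)\in(0,1)^2$ is unknown. For each $q\in[0,1]$, the function $s_i(\cdot;q)$ is continuous, nondecreasing and concave on $[0,c]$, and $s_i(z;q)=z$ for $z\le1$. An action $x\in[0,c]$ gives $x_1=x$ cores to class 1 and $x_2=c-x$ to class 2, shared equally within each class. At parameter $q\in[0,1]^2$, the departure rates and the \emph{wasted capacity} are
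\[
r_i(n,x;q_i)=\mu n_i\,s_i(x_i/n_i;q_i),\qquad W_q(n,x)=c\mu-r_1(n,x;q_1)-r_2(n,x;q_2)\ge0,
\]
with $r_i=0$ if $n_i=0$. Writing $\Delta_if(n)=f(n)-f(n-e_i)$ for $n_i\ge1$, the generator is
\[
\cL^x_qf(n)=\sum_i\lambda_i\big(f(n+e_i)-f(n)\big)-\sum_ir_i(n,x;q_i)\,\Delta_if(n),
\]
where $n+e_i$ is read as $n$ if $n_i=n_{\max}$. A \emph{policy} is a predictable action process $X_t$, computed from the observed past and possibly from independent randomization. Since $|N_t|-|N_0|$ is dominated by a Poisson process, Dynkin's formula applies to all functions of at most exponential growth.

We use three levels of regularity. The first is the one imposed in \cite{BDMR}.

\begin{ass}\label{A1}
There is $\kappa$ such that $|s_i(z;q)-s_i(z;q')|\le\kappa|q-q'|$ for all $i,z,q,q'$.
\end{ass}

\begin{ass}\label{A2}
Let $w_i(z)=|s_i(z;1)-s_i(z;0)|$. Then $w_i(c)>0$, and there is $\kappa$ such that
\[
\kappa^{-1}w_i(z)|q-q'|\le|s_i(z;q)-s_i(z;q')|\le\kappa\, w_i(z)|q-q'|\qquad\text{for all }i,z,q,q'.
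\]
\end{ass}

\begin{ass}\label{A3}
Both classes use the same family $s$. Its restriction to $[1,c]\times[0,1]$ is $C^4$, satisfies $\partial_qs\ge\kappa_0(z-1)$ for some $\kappa_0>0$, and has $\partial_z^2s<0$ whenever $0<q<1$.
\end{ass}

Each assumption implies the previous one. Indeed $w_i\le c$, and under Assumption~\ref{A3} both $\partial_qs$ and $w_i$ are comparable to $(z-1)_+$, because $s(1;q)=1$. Since $s(z;1)\le z$, Assumption~\ref{A3} also gives
\begin{equation}\label{eq:kink}
s(z;q)\le z-\kappa_0(1-q)(z-1),\qquad z\ge1 .
\end{equation}

\begin{example}\label{ex}
For $z\ge1$, Amdahl's law is $s=(1-q+q/z)^{-1}$ and the power law is $s=z^q$. Their derivatives in $q$ are $(1-1/z)s^2$ and $z^q\log z$. Both satisfy Assumption~\ref{A3} with $\kappa_0=1/c$, and in both cases $w_i(z)=(z-1)_+$.
\end{example}

\subsection{Objective}

Let $g_p$ be the smallest long-run average number of jobs attainable when $p$ is known. We measure the cost of learning by the \emph{regret}
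\[
R_T(p)=\E_p\int_0^T|N_t|\,dt-g_pT .
\]

\subsection{Learning algorithms}

Let $\pi_q$ be the optimal stationary policy for parameter $q$, with ties broken as in Section~\ref{sec:opt}. Both algorithms of \cite{BDMR} keep an estimate $\widetilde p_t$, which we start from an arbitrary guess in $[0,1]^2$, and apply $\pi_{\widetilde p_t}$. Time is divided into windows. The $k$-th window ends at its $B_k$-th departure, and the estimate is then replaced by the MLE.
\begin{itemize}
\item \emph{Algorithm 1a} uses the data of the last window only, with growing $B_k$.
\item \emph{Algorithm 1b} uses all data since time $0$, with a constant $B_k=B\ge1$.
\end{itemize}
As in \cite{BDMR}, the data for class $i$ are cut off at the last class-$i$ departure that they contain.

\section{Estimation procedure}\label{sec:est}

In this section we fix a class $i$ and suppress its index. Thus $p$ and $q$ are scalars, and the parameter of the other class is held fixed. Let $D_t$ count the departures of the class, let $\delta_t(q)$ be their intensity under parameter $q$, and let $\varphi_t$ be the number of cores per job (zero if the class is absent). The log-likelihood is
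\[
\ell_t(q)=\int_0^t\log\delta_u(q)\,dD_u-\int_0^t\delta_u(q)\,du .
\]
For any policy, $\exp(\ell_t(q)-\ell_t(p))$ is the density of $\Prob_q$ with respect to $\Prob_p$ on the history $\mathcal F_t$ \cite[Chapter~VI]{bremaud}. Let $\widehat p_t$ be any measurable maximizer of $\ell_t$ on $[0,1]$. At departure epochs of the class, this is the estimator of \cite{BDMR}. Define
\[
H_t(q)=\int_0^t\Big(\sqrt{\delta_u(q)}-\sqrt{\delta_u(p)}\Big)^2du,\qquad J_t=\int_0^tw(\varphi_u)^2\,du .
\]
The process $J_t$ is observable. In Example~\ref{ex} it equals $\int_0^t(\varphi_u-1)_+^2du$.

A policy is \emph{non-idling} if, whenever the system is nonempty, all cores go to jobs that are present. It is \emph{stabilizing} if, in addition, there are an integer $K$ and $\zeta>0$ such that the total departure rate is at least $\lambda+\zeta$ whenever $|N_t|\ge K$. With a finite buffer every non-idling policy is stabilizing: take $K>2n_{\max}$. If $\lambda<c\mu$, then {\sc equi}, the action $x=cn_1/|n|$, is stabilizing.

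\begin{theorem}\label{thm:est}
Consider any policy, any load, and any $n_{\max}\le\infty$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{A1}, $H_t(\widehat p_t)=O(\log t)$ almost surely.
\item[(b)] Under Assumption~\ref{A2}, there is $\gamma>0$, depending only on $c,\mu,\kappa$, such that for all $b,\eps>0$ and every initial state,
\begin{equation}\label{eq:main}
\Prob_p\big(|\widehat p_t-p|>\eps\text{ for some }t\text{ with }J_t\ge b\big)\le5e^{-\gamma b\eps^2}.
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] $J_\infty=\infty$, $\Prob_p$-almost surely;
\item[(ii)] $\widehat p_t\to q$, $\Prob_q$-almost surely, for every $q\in(0,1)$;
\item[(iii)] some estimator is consistent in probability both at $p$ and at some $q\ne p$.
\end{itemize}
\item[(c)] Let the policy be stabilizing. If Assumption~\ref{A1} holds and $s(c;\cdot)$ is injective, then $\widehat p_t\to p$ almost surely. Under Assumption~\ref{A2},
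\[
\Prob_p\Big(\sup_{u\ge t}|\widehat p_u-p|>\eps\Big)\le Ce^{-\gamma t\eps^2}\qquad\text{for all }t,\eps>0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Fixed policies]\label{rem:fixed}
Take a stationary policy under which the empty state is positive recurrent. The functions $H_t/t$ are uniformly Lipschitz, so by the ergodic theorem they converge uniformly. Part (a) then yields strong consistency, for any buffer, provided that each $q\ne p$ changes the departure rate in some recurrent state. This proviso is absent from \cite[Theorem~3.1]{BDMR}, but it cannot be dropped. With a finite buffer, the policy $x=\min\{n_1,c/2\}$ is regenerative and starves neither class. It never gives a class-1 job more than one core, so the law of the data does not depend on $p_1$. \hfill$\spadesuit$
\end{remark}

\begin{remark}
Consistency does not require stability. If $n_{\max}=\infty$ and $\lambda=c\mu$, then {\sc equi} is null recurrent, so $J_\infty=\infty$ and part (b) applies. \hfill$\spadesuit$
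\end{remark}

\subsection{Proof of Theorem \ref{thm:est}}

We first bound the likelihood away from the true value, combining the method of mixtures \cite{robbins} with the usual division of the parameter set into shells (cf.\ \cite{geer}). We then show that stabilizing policies gather information at a linear rate.

The intensity $\delta_u(q)$ depends on $q$ only when $\varphi_u>1$. At such times fewer than $c$ jobs of the class are present, and $\mu\le\delta_u(q)\le c\mu$. Put $M_t=D_t-\int_0^t\delta_u(p)du$. For bounded predictable $f$, the process
\begin{equation}\label{eq:expmart}
\exp\Big(\int_0^tf_u\,dM_u-\int_0^t(e^{f_u}-1-f_u)\,\delta_u(p)\,du\Big)
\end{equation}
is a martingale of mean one \cite[Chapter~VI]{bremaud}. We also use Ville's inequality: a nonnegative supermartingale with $U_0\le1$ satisfies $\Prob(\sup_tU_t\ge y)\le1/y$. Finally, set
\[
f_u(v)=\partial_v\log s(\varphi_u;v),\qquad S_t(v)=\int_0^tf_u(v)\,dM_u,
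\]
with $f_u(v)=0$ if $\varphi_u\le1$ or the derivative does not exist.

\begin{lemma}\label{lem:env}
Under Assumption~\ref{A2}, there is $\gamma=\gamma(c,\mu,\kappa)>0$ such that, with probability at least $1-5e^{-\gamma b\eps^2}$,
\[
\ell_t(q)-\ell_t(p)<-\gamma(q-p)^2J_t\qquad\text{for all }t,q\text{ with }J_t\ge b,\ |q-p|>\eps .
\]
\end{lemma}

\begin{proof}
Let $y_u=\delta_u(q)/\delta_u(p)$, read as $1$ if $\varphi_u\le1$. We have $y-1-\log y\ge(y-1)^2/(2c)$ for $0<y\le c$, and $|y_u-1|\ge w(\varphi_u)|q-p|/(\kappa c)$. By Fubini's theorem, applied pathwise,
\begin{equation}\label{eq:decomp}
\ell_t(q)-\ell_t(p)=\int_p^qS_t(v)\,dv-\int_0^t(y_u-1-\log y_u)\delta_u(p)\,du\le\int_p^qS_t(v)\,dv-\gamma_0(q-p)^2J_t,
\end{equation}
where $\gamma_0=\mu/(2c^3\kappa^2)$. Since $|f_u(v)|\le\kappa w(\varphi_u)\le\kappa c$, \eqref{eq:expmart} provides $C_0\ge\gamma_0$ such that $\exp(\theta S_t(v)-C_0\theta^2J_t)$ is a supermartingale for all $v$ and all $|\theta|\le1$. Set $\gamma=\gamma_0^2/(8C_0)\le\gamma_0/4$.

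Fix $r\in(0,1)$ and $\theta=\gamma_0r/(2C_0)$, and consider the supermartingale
\[
U_t=\frac1{2r}\int_p^{(p+2r)\wedge1}\exp\big(\theta S_t(v)-C_0\theta^2J_t\big)\,dv .
\]
Suppose that the asserted inequality fails at some $t$ with $J_t\ge b$ and some $q$ with $r<q-p\le2r$. By \eqref{eq:decomp}, the average of $S_t$ over $[p,q]$ is then at least $\frac34\gamma_0rJ_t$. Jensen's inequality gives
\[
U_t\ge\tfrac12\exp\big(\tfrac34\theta\gamma_0rJ_t-C_0\theta^2J_t\big)\ge\tfrac12e^{\gamma r^2b}.
\]
By Ville's inequality this has probability at most $2e^{-\gamma r^2b}$. The case $q<p$ is symmetric. Summing over $r=2^j\eps$, $j\ge0$, bounds the failure probability by $4y/(1-y)$, where $y=e^{-\gamma b\eps^2}$. This is at most $5y$ if $y\le1/5$, and otherwise there is nothing to prove.
\end{proof}

Let $\tau$ be the first time at which a departure empties the system. The notation $\E_n$ refers to the initial state $n$.

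\begin{lemma}\label{lem:stab}
For a stabilizing policy, and any parameters in $[0,1]^2$, the following hold with constants depending only on $K,\zeta,\lambda_1,\lambda_2,\mu,c$.
\begin{itemize}
\item[(a)] $\sup_t\E_ne^{\gamma|N_t|}\le Ce^{C|n|}$, and $\E_n\tau^2+\E_n\int_0^\tau|N_t|dt\le C(1+|n|)^2$.
\item[(b)] Call a time interval of length $L$ \emph{good} if, for $i=1,2$, it contains at least $\gamma L$ time units in state $e_i$ and between $\gamma L$ and $2c\mu L$ departures of class $i$. If $N_0=0$, every deterministic interval of length $L$ is good with probability at least $1-Ce^{-\gamma L}$.
\end{itemize}
\end{lemma}

\begin{proof}
In nonempty states the total departure rate is at least $\mu$, because $s_i(z;\cdot)\ge\min\{z,1\}$ and $c>1$. Put $d_j=1/\zeta$ for $j\ge K$ and $d_j=(1+\lambda d_{j+1})/\mu$ for $1\le j<K$. The function $\psi(n)=\sum_{j=1}^{|n|}d_j$ is comparable to $|n|$ and has bounded increments. Along the policy, $\cL\psi(n)\le-1$ for $n\ne0$, and $\cL\psi(0)=\lambda d_1$. Hence, for small $\theta>0$,
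\[
\cL e^{\theta\psi}\le-\tfrac\theta2e^{\theta\psi}+C,\qquad \cL\psi^2\le-2\psi+C .
\]
Dynkin's formula gives the exponential moment, the bound $\E_n\tau\le C(1+|n|)$, and the bound on the integral. Conditioning at time $t$ gives $\E_n\tau^2=2\E_n\int_0^\tau(\tau-t)dt\le C\E_n\int_0^\tau(1+|N_t|)dt$. This proves (a).

For (b), put $A=(1+\lambda d_1)/\lambda_i$. Then $\cL(\psi-A\one_{e_i})\le-1+A\nu\one_{e_i}$ in every state, so
\[
A\nu\int_u^{u+L}\one\{N_t=e_i\}\,dt\ge L-A-\psi(N_u)-M',
\]
where $M'$ is the increment of a martingale with bounded jumps occurring at bounded rate. By (a) and the Chernoff bound from \eqref{eq:expmart}, applied to each type of jump, both $\psi(N_u)$ and $M'$ are at most $L/4$ outside an event of probability $Ce^{-\gamma L}$. This gives the occupation time. The class-$i$ departure intensity is at least $\mu$ in state $e_i$ and never exceeds $c\mu$, so the same Chernoff bound gives the departure counts.
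\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(a) Taking $f_u=\frac12\log y_u$ in \eqref{eq:expmart} shows that
\[
U_t=\int_0^1\exp\big(\tfrac12(\ell_t(q)-\ell_t(p))+\tfrac12H_t(q)\big)\,dq
\]
is a nonnegative martingale, so its paths are almost surely bounded. The exponent is Lipschitz in $q$ with constant $L_t=2+C(t+D_t)=O(t)$, and at $q=\widehat p_t$ it is at least $\frac12H_t(\widehat p_t)$. Thus $U_t\ge L_t^{-1}\exp(\frac12H_t(\widehat p_t)-1)$, which proves (a).

(b) Since $\ell_t(\widehat p_t)\ge\ell_t(p)$, Lemma~\ref{lem:env} gives \eqref{eq:main}. Letting $b\to\infty$ shows that $\widehat p_t\to p$ almost surely on $\{J_\infty=\infty\}$.

Next, stop the likelihood ratio at $\tau_b=\inf\{t:J_t\ge b\}$. Its square equals \eqref{eq:expmart} with $f_u=2\log y_u$, multiplied by $\exp\int(y_u-1)^2\delta_u(p)du\le e^{Cb}$. The stopped ratio is therefore bounded in $L^2$, and $\Prob_q\ll\Prob_p$ on $\mathcal F_{\tau_b}$. This $\sigma$-field contains every event included in $\{J_\infty<b\}$. By symmetry, $\Prob_p$ and $\Prob_q$ are equivalent on $\{J_\infty<\infty\}$. So (i) transfers to every $q$ and implies (ii), which implies (iii). Under (iii), the estimator converges almost surely under both laws along a subsequence of times. The laws are then mutually singular, which forces (i).

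(c) In state $e_i$ a non-idling policy has $\varphi_t=c$. If $[0,t]$ is good, it follows that
\[
H_t(q)\ge\gamma t\big(\sqrt{s(c;q)}-\sqrt{s(c;p)}\big)^2,\qquad J_t\ge\gamma t\,w(c)^2 .
\]
Almost surely $[0,t]$ is good for all large integers $t$, so the first claim follows from (a). The second follows from \eqref{eq:main} and Lemma~\ref{lem:stab}(b), as we may assume $\eps\le1$.
\end{proof}

For later use we record a local expansion. Let $I_t=\int_0^tf_u(p)^2\delta_u(p)\,du$ be the Fisher information.

\begin{lemma}\label{lem:lan}
Under Assumption~\ref{A3}, $\gamma J_t\le I_t\le CJ_t$. Almost surely on $\{J_\infty=\infty\}$,
\[
\ell_t''(q)=-I_t+O(|q-p|J_t)+o(J_t)\quad\text{uniformly in }q,\qquad \widehat p_t-p=(1+o(1))\,S_t(p)/I_t .
\]
\end{lemma}

\begin{proof}
The first three $q$-derivatives of $\log s$ are $C^1$ and vanish at $z=1$. Hence $|f_u|,|f_u'|,|f_u''|\le Cw(\varphi_u)$. Also $f_u\ge\gamma w(\varphi_u)$, which proves the first claim. Differentiation gives
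\[
\ell_t''(q)=S_t'(q)+\int_0^tf_u'(q)\big(\delta_u(p)-\delta_u(q)\big)du-\int_0^tf_u(q)^2\delta_u(q)\,du=S_t'(q)-I_t+O(|q-p|J_t).
\]
For $j=1,2$ and $0<\theta\le1$, the process $e^{-C\theta^2J_t}\int_0^1\cosh(\theta\,\partial_v^jS_t(v))dv$ is a nonnegative supermartingale and has bounded paths. By Jensen's inequality,
\[
\sup_q|S_t'(q)|\le\int_0^1\big(|S_t'(v)|+|S_t''(v)|\big)dv\le C\theta J_t+O(1).
\]
As $\theta$ is arbitrary, the left side is $o(J_t)$. Finally, $\widehat p_t\to p\in(0,1)$, so eventually $\ell_t'(\widehat p_t)=0$, while $\ell_t'(p)=S_t(p)$. The mean value theorem gives the last claim.
\end{proof}

\section{Structure of the optimal policy}\label{sec:opt}

To apply Theorem~\ref{thm:est} to the algorithms, we must understand how $\pi_q$ behaves when $q$ is wrong. Estimates may lie on the boundary, so we let $q$ range over the closed square $[0,1]^2$.

\subsection{Bellman equation}

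The average-cost optimality equation is
\begin{equation}\label{eq:bell}
\min_{x\in[0,c]}\Gamma_q(n,x)=0,\qquad\text{where}\quad\Gamma_q(n,x)=|n|-g_q+\cL_q^xh_q(n).
\end{equation}
In uniformized form it reads $\nu h_q(n)+g_q=|n|+\sum_i\lambda_ih_q(n+e_i)+\cT h_q(n)$, with
\[
\cT v(n)=\min_x\Big\{c\mu\,v(n)-\sum_ir_i(n,x;q_i)\Delta_iv(n)\Big\}.
\]
We solve it by the standard vanishing-discount method (cf.\ \cite{sennott}).

\begin{lemma}\label{lem:exist}
Suppose that $n_{\max}<\infty$ or $\lambda<c\mu$. Then \eqref{eq:bell} has a solution with $0\le g_q\le C$, $0\le h_q(n)\le C|n|^2$ and $\Delta_ih_q\ge1/\nu$, where $C$ does not depend on $q$.
\end{lemma}

\begin{proof}
The operator $\cT$ preserves monotonicity. Indeed, let $v$ be nondecreasing and use the same action in $n+e_1$ and in $n$. The expression in braces is at least $(c\mu-r_2)v(n)+r_2v(n-e_2)$ in the first state, and at most this value in the second. The other coordinate is symmetric.

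For $\eps>0$, iterate $v\mapsto(|n|+\sum_i\lambda_iv(n+e_i)+\cT v(n))/(\nu+\eps)$ from $v=0$. The iterates increase and stay below $|n|/\eps+\lambda/\eps^2$. Their limit $V_\eps$ is nondecreasing and solves $\eps V_\eps=|n|+\min_x\cL_q^xV_\eps$. Under {\sc equi} we thus have $\cL V_\eps\ge-|n|$, and Lemma~\ref{lem:stab}(a) gives $0\le V_\eps(n)-V_\eps(0)\le C|n|^2$. The equation at $n=0$ gives $0\le\eps V_\eps(0)\le C$. Let $(g_q,h_q)$ be a pointwise limit of $(\eps V_\eps(0),V_\eps-V_\eps(0))$ along a sequence $\eps\downarrow0$. It solves \eqref{eq:bell}, and $h_q$ is nondecreasing. Taking differences in the uniformized equation yields $\nu\Delta_ih_q\ge1$.
\end{proof}

Minimizing $\Gamma_q(n,\cdot)$ amounts to maximizing the concave function
\[
G_q(n,x)=\sum_ir_i(n,x;q_i)\,\Delta_ih_q(n).
\]
Since $\Delta_ih_q>0$, there is a non-idling maximizer. We take $\pi_q(n)$ to be one, chosen measurably in $q$, and we choose {\sc equi} whenever it is a maximizer. For a finite buffer, Dynkin's formula shows that $g_q$ is the optimal average cost. For an infinite buffer this is confirmed by Lemma~\ref{lem:term} below.

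\subsection{The optimal policy in crowded states}

In the rest of this section $n_{\max}=\infty$, $\lambda<c\mu$, and Assumption~\ref{A3} holds.

\begin{prop}\label{prop:struct}
Let $F(k)=k(k+1)/(2\eta)$ and $\beta_q=g_q-\lambda/\eta$. There are a constant $C$ and an integer $K\ge c$, both independent of $q\in[0,1]^2$, with the following properties.
\begin{itemize}
\item[(a)] $\big|h_q(n)-F(|n|)+\beta_q|n|/\eta\big|\le C$, and hence $\big|\Delta_ih_q(n)-|n|/\eta\big|\le C$.
\item[(b)] If $q_1<q_2$ and $n_1,n_2\ge1$, then $0<\Delta_1h_q(n)-\Delta_2h_q(n)\le C(q_2-q_1)$. If $q_1=q_2$, this difference vanishes and $\pi_q$ is {\sc equi}.
\item[(c)] If $q_1<q_2$, then $\pi_q(n)=\min\{n_1,c\}$ whenever $|n|\ge K$.
\end{itemize}
The symmetric statements hold for $q_1>q_2$. In particular, no $\pi_q$ gives a job more than one core when $|n|\ge K$. Every policy that switches among the $\pi_q$ is therefore stabilizing, with $\zeta=\eta$, whatever the true parameter.
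\end{prop}

The sign in (b) expresses the principle of deferring parallelizable work from \cite{berg17,berg20}. The upper bound in (b) is what makes $K$ uniform near $q=(1,1)$, where the scheduler may believe that parallelization is almost free.

\begin{proof}
We drop the subscript $q$. All processes in this proof run at parameter $q$.

\emph{Step 1: proof of (a).} Put $\bar h(n)=h(n)-F(|n|)+\beta|n|/\eta$. From $\cL^x|n|=W-\eta$ and $\cL^xF=\lambda/\eta-|n|+|n|W/\eta$ we obtain
\[
\Gamma(n,x)=\cL^x\bar h(n)+(|n|-\beta)\,W(n,x)/\eta .
\]
Fix an integer $K_0\ge\max\{c,2\sup_qg_q\}$, and let $\tau'$ be the hitting time of $\{|n|\le K_0\}$. Before $\tau'$ we have $\cL\bar h\ge0$ under {\sc equi}, because $W=0$, and $\cL\bar h\le0$ under $\pi$, because $\Gamma=0$.

Under both policies $\E_n\int_0^{\tau'}|N_t|dt<\infty$. For {\sc equi} this is Lemma~\ref{lem:stab}, and for $\pi$ it follows from $h\ge0$ and $\cL h\le-|n|/2$. Started from $m$ with $|m|>K_0$, the chain spends an expected time of at least $1/\nu$ at each level $K_0+1,\dots,|m|$. Hence $\E_m\int_0^{\tau'}|N_t|dt\ge\gamma|m|^2$, and the Markov property gives
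\[
\gamma\,\E_n\big[|N_t|^2;\tau'>t\big]\le\E_n\int_{t\wedge\tau'}^{\tau'}|N_u|\,du\longrightarrow0 .
\]
As $\bar h$ grows at most quadratically, we may stop at $\tau'$ under both policies. So $\bar h(n)$ lies between the minimum and the maximum of $\bar h$ on $\{|m|\le K_0\}$. These are bounded uniformly in $q$ by Lemma~\ref{lem:exist}, which proves (a).

For $|n|\ge c$, comparing the values of $G$ at $\pi(n)$ and at {\sc equi} now gives
\[
\big(c\mu-W(n,\pi(n))\big)\big(|n|/\eta+C\big)\ge c\mu\big(|n|/\eta-C\big).
\]
Thus $W(n,\pi(n))\le C/|n|$, and $\pi_q$ is stabilizing at its own parameter, uniformly in $q$.

\emph{Step 2: the sign in (b).} Let $q_1\le q_2$. For nondecreasing $v$, put $\xi(m)=v(m+e_1)-v(m+e_2)$. By concavity, allowing unequal shares within a class does not lower the minimum defining $\cT v$. View the two states as the population $m$ together with one tagged job, and give each job the same share in both. Let $\rho_j$ be the total rate of the untagged class-$j$ jobs, and let $\sigma_i$ be the rate of the tagged job if its class is $i$. Then $\sigma_1\le\sigma_2$ and $\rho_1+\rho_2+\sigma_2\le c\mu$. The two expressions being minimized differ by
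\[
\Lambda=\sum_j\rho_j\,\xi(m-e_j)+(c\mu-\rho_1-\rho_2-\sigma_2)\,\xi(m)+(\sigma_2-\sigma_1)\,\Delta_1v(m+e_1).
\]
Consequently $\cT v(m+e_1)-\cT v(m+e_2)$ is at least $\Lambda$ if the shares are optimal in $m+e_1$, and at most $\Lambda$ if they are optimal in $m+e_2$.

The first bound shows that the iteration in Lemma~\ref{lem:exist} preserves $\xi\ge0$. From now on take $v=h$, so that $\xi\ge0$ and
\begin{equation}\label{eq:xi}
\nu\xi(m)=\sum_j\lambda_j\,\xi(m+e_j)+\cT h(m+e_1)-\cT h(m+e_2).
\end{equation}
Note that $\Delta_1h(n)-\Delta_2h(n)=\xi(n-e_1-e_2)$. If $q_1=q_2$, symmetry gives $\xi=0$, and {\sc equi} maximizes $G$ by concavity.

Let $q_1<q_2$. We show $\xi(m)>0$ by induction on $|m|$, using the shares of $\pi$ in $m+e_1$. If some $\rho_j>0$, the first term of $\Lambda$ is positive. Otherwise the tagged job has all $c$ cores and the last term is positive. In both cases $\nu\xi(m)\ge\Lambda>0$.

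For $n_1,n_2\ge1$ and $x<\min\{n_1,c\}$, the right derivative of $G(n,\cdot)$ is at least $\mu(\Delta_1h-\Delta_2h)>0$. Together with non-idling, this gives
\begin{equation}\label{eq:prio}
\pi(n)\ge\min\{n_1,c\}.
\end{equation}

\emph{Step 3: the upper bound in (b).} Now use the shares of $\pi$ in $m+e_2$. If $|m|+1\ge c$, then by \eqref{eq:prio} the tagged job has at most one core, so $\sigma_1=\sigma_2$. If $|m|+1<c$, the last term of $\Lambda$ is at most $C(q_2-q_1)$. Hence \eqref{eq:xi} yields
\[
\sum_j\lambda_j\big(\xi(m+e_j)-\xi(m)\big)-\sum_j\rho_j\Delta_j\xi(m)-\sigma_2\xi(m)\ge-C(q_2-q_1)\,\one\{|m|+1<c\}.
\]
The left side is the generator of the untagged population under $\pi$, killed when the tagged job leaves. Killing occurs no later than $\tau$, and $\xi$ is bounded by (a). Dynkin's formula, Step 1 and Lemma~\ref{lem:stab} give
\[
\xi(m)\le C(q_2-q_1)\,\E_{m+e_2}\int_0^\tau\one\{|N_t|<c\}\,dt\le C(q_2-q_1)\max_{|n|<c}\E_n\tau\le C(q_2-q_1).
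\]

\emph{Step 4: proof of (c).} By non-idling and \eqref{eq:prio}, it remains to treat $1\le n_1<c\le|n|$. For $x>n_1$, class-2 jobs have less than one core each. By \eqref{eq:kink} and (b),
\[
\mu^{-1}\partial_xG(n,x)\le\big(1-\kappa_0(1-q_1)\big)\Delta_1h(n)-\Delta_2h(n)\le(1-q_1)\big(C-\kappa_0\Delta_1h(n)\big),
\]
where we used $q_2-q_1\le1-q_1$. By (a), this is negative once $|n|$ exceeds a level independent of $q$. Hence $\pi(n)=n_1$.
\end{proof}

\subsection{Sensitivity to the parameters}

From here on, $K$ is the constant of Proposition~\ref{prop:struct}. The \emph{break points} of a state $n\ne0$ are $0$, $c$, and those of $n_1$ and $c-n_2$ that lie in $(0,c)$. They divide $[0,c]$ into \emph{pieces}. For $p\in(0,1)^2$, the function $G_p(n,\cdot)$ is smooth on each piece, and either affine or strongly concave there. By \eqref{eq:kink}, its slope drops strictly at each interior break point.

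\begin{lemma}\label{lem:sens}
For each $n$, the map $q\mapsto h_q(n)$ is Lipschitz on $[0,1]^2$. For each $p\in(0,1)^2$ there is $C$ such that
\begin{equation}\label{eq:quad}
\Gamma_p(n,\pi_q(n))\le C|q-p|^2\qquad\text{for all }n\text{ and }q .
\end{equation}
If moreover $p_1\ne p_2$, then $\pi_p(n)$ is the only zero of $\Gamma_p(n,\cdot)$ for $n\ne0$, and $q\mapsto h_q(n)$ is differentiable at $p$.
\end{lemma}

\begin{proof}
For $p,q\in[0,1]^2$, put $v=h_q-h_p$, $\theta=g_q-g_p$ and $\chi(n,x)=(\cL_q^x-\cL_p^x)h_q(n)$. Then $\Gamma_q-\Gamma_p=\cL_p^xv+\chi-\theta$. This is nonnegative at $x=\pi_p(n)$ and nonpositive at $x=\pi_q(n)$. Run each of these two policies at parameter $p$ and stop at $\tau$, as Lemma~\ref{lem:stab}(a) permits. We obtain
\begin{equation}\label{eq:sand}
\E_n^{\pi_q}\int_0^\tau\big(\chi(N_t,X_t)-\theta\big)dt\le v(n)\le\E_n^{\pi_p}\int_0^\tau\big(\chi(N_t,X_t)-\theta\big)dt .
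\end{equation}
Along both policies $|\chi|\le C|q-p|\,\one\{|n|<K\}$. The case $n=0$ gives $|\theta|\le C|q-p|$, and the Lipschitz property follows.

Now let $p\in(0,1)^2$ and $0<|n|<K$. Let $d$ be the distance from $\pi_q(n)$ to the set of maximizers of $G_p(n,\cdot)$. The piecewise description of $G_p$ gives $\Gamma_p(n,\pi_q(n))\ge\gamma d^2$. The function $G_q(n,\cdot)-G_p(n,\cdot)$ has Lipschitz constant at most $C|q-p|$, so also $\Gamma_p(n,\pi_q(n))\le C|q-p|d$. Hence $d\le C|q-p|$, and \eqref{eq:quad} holds for these states. For $|n|\ge K$, Proposition~\ref{prop:struct}(b,c) shows that $\Gamma_p(n,\pi_q(n))$ is bounded, and that it vanishes for all $q$ in a neighborhood of $p$ that does not depend on $n$. Since $\Gamma_p(0,\cdot)=0$, this proves \eqref{eq:quad}.

If $p_1\ne p_2$, every affine piece has nonzero slope, so the maximizer is unique. As $q\to p$, it follows that $\pi_q\to\pi_p$ on $\{0<|n|<K\}$, while eventually $\pi_q=\pi_p$ on $\{|n|\ge K\}$. Since $\partial_qs$ is jointly continuous, along both policies $\chi=\chi_n\cdot(q-p)+o(|q-p|)$ with the same vectors $\chi_n$. The two chains in \eqref{eq:sand} have uniformly close rates, so they can be coupled to agree until $\tau$ with probability tending to one. As $\E_n\tau^2$ is bounded, $\E_n^{\pi_q}\tau$ and the expected occupation times before $\tau$ converge to their values under $\pi_p$. Thus \eqref{eq:sand} with $n=0$ shows that $\theta$ is linear in $q-p$ up to $o(|q-p|)$, and then it shows the same for $v(n)$.
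\end{proof}

Fix $p\in(0,1)^2$ with $p_1\ne p_2$. For $0<|n|<K$, write $x^*=\pi_p(n)$ and define
\[
\omega_n=\begin{cases}
1,&x^*\text{ is not a break point},\\
1/2,&x^*\text{ is a break point at which a one-sided derivative of }G_p(n,\cdot)\text{ vanishes},\\
0,&\text{otherwise}.
\end{cases}
\]
If $\omega_n>0$, there is exactly one piece containing $x^*$ on which $\partial_xG_p(n,x^*)=0$. Taking derivatives on that piece, set
\[
a_n=-\partial_x^2G_p(n,x^*)>0,\qquad \mathbf b_n=\nabla_q\,\partial_xG_q(n,x^*)\big|_{q=p}\in\mathbb R^2 .
\]
On this piece, $\partial_xG_q(n,x)=-a_n(x-x^*)+\mathbf b_n\cdot(q-p)+o(|x-x^*|+|q-p|)$. Nonzero one-sided derivatives at $x^*$ keep their sign for $q$ near $p$. For $\omega_n=1$ the first-order condition therefore gives
\begin{equation}\label{eq:lin}
\pi_q(n)-x^*=\mathbf b_n\cdot(q-p)/a_n+o(|q-p|).
\end{equation}
For $\omega_n=1/2$, the linear term in \eqref{eq:lin} is replaced by zero when it points out of the piece. For $\omega_n=0$, we have $\pi_q(n)=x^*$ near $p$. In all cases
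\begin{equation}\label{eq:phi}
\Gamma_p(n,\pi_q(n))=\Phi_n(q-p)+o(|q-p|^2),
\end{equation}
where $\Phi_n(y)$ equals $(\mathbf b_n\cdot y)^2/(2a_n)$, $(\pm\mathbf b_n\cdot y)_+^2/(2a_n)$ or $0$, respectively. The sign is $+$ if the piece lies to the right of $x^*$.

\section{Learning algorithms: consistency and regret}\label{sec:alg}

We now combine Sections~\ref{sec:est} and~\ref{sec:opt}. The first result is the closed-loop version of the consistency theorem.

\begin{theorem}\label{thm:alg}
Suppose either that $n_{\max}<\infty$ and Assumption~\ref{A2} holds, or that $n_{\max}=\infty$, $\lambda<c\mu$ and Assumption~\ref{A3} holds. For every $p\in(0,1)^2$, both algorithms are stabilizing, and the following hold.
\begin{itemize}
\item[(a)] Under Algorithm 1a, with $B_k$ nondecreasing and $B_k/\log k\to\infty$, we have $\widetilde p_t\to p$ almost surely.
\item[(b)] Under Algorithm 1b, $\widetilde p_t\to p$ almost surely, and
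\[
\Prob_p\Big(\sup_{u\ge t}|\widetilde p_u-p|>\eps\Big)\le Ce^{-\gamma t\eps^2}\qquad\text{for all }t,\eps>0 .
\]
\end{itemize}
\end{theorem}

For the second result, consider the infinite-buffer case with $p_1\ne p_2$, and let $\varpi$ be the stationary law under $\pi_p$. The Fisher information per unit time is $\cI=\operatorname{diag}(\cI_1,\cI_2)$, where
\[
\cI_i=\sum_n\varpi(n)\,\frac{\big(\partial_{p_i}r_i(n,x;p_i)\big)^2}{r_i(n,x;p_i)}\bigg|_{x=\pi_p(n)},
\]
with $0/0=0$. The term $n=e_i$ is positive. Define
\[
C^*(p)=\sum_{0<|n|<K,\ \omega_n>0}\omega_n\,\varpi(n)\,\frac{\mathbf b_n^\top\cI^{-1}\mathbf b_n}{2a_n}.
\]

\begin{theorem}\label{thm:regret}
Suppose that $n_{\max}=\infty$, $\lambda<c\mu$ and Assumption~\ref{A3} holds.
\begin{itemize}
\item[(a)] Algorithm 1b has $R_T(p)=O(\log T)$ for every $p\in(0,1)^2$. If $p_1\ne p_2$, then
\[
\sqrt t\,(\widetilde p_t-p)\Rightarrow\mathcal N(0,\cI^{-1}),\qquad\lim_{T\to\infty}\frac{R_T(p)}{\log T}=C^*(p).
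\]
\item[(b)] Every policy satisfies $\limsup_{T\to\infty}R_T(p)/\log T\ge C^*(p)$ for Lebesgue-almost every $p\in(0,1)^2$.
\end{itemize}
\end{theorem}

\begin{remark}
An exceptional set in (b) is unavoidable, since the fixed policy $\pi_q$ has bounded regret at $p=q$. The bound is not vacuous: in Example~\ref{ex} with $c>2$, we have $C^*>0$ on a set of positive measure. To see this, fix $p_2\in(0,1)$ and $n=(1,1)$. As $p_1$ moves from $0$ to $p_2$, the maximizer $\pi_p(n)$ is unique and moves continuously from $1$ to $c/2$. Wherever it lies strictly between these values, $\omega_n=1$ and \eqref{eq:lin} shows that it is differentiable. Hence $\mathbf b_n$ cannot vanish for almost all such $p_1$. \hfill$\spadesuit$
\end{remark}

\subsection{Proof of Theorem \ref{thm:alg}}

The algorithms are non-idling, which makes them stabilizing if the buffer is finite. For an infinite buffer they are stabilizing by Proposition~\ref{prop:struct}. Lemma~\ref{lem:stab}(b) and the Borel--Cantelli lemma provide $C$ such that, almost surely,
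\begin{equation}\label{eq:good}
[u,v]\text{ is good for all integers }0\le u<v\text{ with }v\text{ large and }v-u\ge C\log v .
\end{equation}

(a) Let $\widetilde T_k$ be the end of window $k$. Taking $u=0$ in \eqref{eq:good} gives $\widetilde T_k=O(kB_k)$, so $\log\widetilde T_k=o(B_k)$. For large $k$, the interval of length $\lfloor B_k/(5c\mu)\rfloor$ ending at $\lceil\widetilde T_k\rceil$ is therefore good. It contains fewer than $B_k$ departures, so window $k$ has length at least $B_k/(6c\mu)$. The window thus contains two disjoint good intervals of length at least $\gamma B_k$. The later one contains a departure of each class, so the data used for either class include the earlier one. For both classes, these data have $J\ge\gamma B_k$.

Apply \eqref{eq:main} to the process restarted at $\widetilde T_{k-1}$. For each class, the probability that $J\ge\gamma B_k$ and the error exceeds $\eps$ is at most $5e^{-\gamma B_k\eps^2}$. This is summable in $k$ for every $\eps>0$, which proves (a).

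(b) After the first update, the $i$-th coordinate of $\widetilde p_t$ is the class-$i$ MLE at a time $T_i(t)\le t$ that is nondecreasing in $t$. If $[u,t)$ contains at least $B$ departures of class $i$, then an update occurs before $t$, at or after the first of them. In that case $T_i(t)\ge u$. By Lemma~\ref{lem:stab}(b), it follows that $T_i(t)\ge t/2$ outside an event of probability $Ce^{-\gamma t}$. Theorem~\ref{thm:est}(c) now gives the bound, and with it almost sure convergence. We also note that, by \eqref{eq:good},
\begin{equation}\label{eq:lag}
T_i(t)/t\to1\qquad\text{almost surely.}
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

Write $\Gamma_t=\Gamma_p(N_t,X_t)$ and $W_t=W_p(N_t,X_t)$. As in \cite{mandl}, we start from the identity
\begin{equation}\label{eq:regid}
R_T(p)=\E_p\int_0^T\Gamma_t\,dt-\E_ph_p(N_T),
\end{equation}
which is Dynkin's formula for $h_p$. The last term is bounded for stabilizing policies. The lower bound concerns all policies, so we first control this term in general. For an integer $m\ge K$, put
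\[
\Gamma_t^m=\Gamma_t\,\one\{|N_t|<m\}+W_t\,\one\{|N_t|\ge m\}.
\]

\begin{lemma}\label{lem:term}
For each $p\in(0,1)^2$ and each sufficiently large $m$, there are $C$ and $v_0$ such that every policy satisfies
\[
\E_p\int_0^T\Gamma_t^m\,dt\le R_{T+v_0}(p)+C\qquad\text{for all }T\ge0 .
\]
\end{lemma}

\begin{proof}
We first show that, for some $C_1>0$,
\begin{equation}\label{eq:waste}
\Gamma_p(n,x)\ge W_p(n,x)\,(|n|-C_1)/\eta\qquad\text{whenever }|n|\ge c .
\end{equation}
Suppose that $W=W_p(n,x)>0$. Then exactly one class $i$ has an excess $d=x_i-n_i>0$. By \eqref{eq:kink}, or directly if $n_i=0$, we have $\gamma d\le W\le\mu d$. Transfer the excess to the other class $j$. This raises $r_j$ by $\mu d$ and lowers $r_i$ by $\mu d-W$. By Proposition~\ref{prop:struct}(a),
\[
\Gamma_p(n,x)\ge\mu d\,\Delta_jh_p(n)-(\mu d-W)\Delta_ih_p(n)\ge W|n|/\eta-Cd,
\]
which proves \eqref{eq:waste}.

Let $Y$ be an M/M/1 queue with arrival rate $\lambda$ and service rate $c\mu$, and let $\tau_0$ be its hitting time of $0$. Under any policy, $|N_t|$ stochastically dominates $Y_t$. By \eqref{eq:regid}, $g_p$ is the average cost of $\pi_p$, so $g_p\ge\lambda/\eta$. Proposition~\ref{prop:struct}(a) then gives $h_p(n)\le F(|n|)+C$.

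Put $\phi(v,k)=\E_kF(Y_v)$. Copies of $Y$ started from $k\ge1$ and $k-1$ can be coupled to differ by one until the first hits $0$, and to agree afterwards. Therefore
\[
\phi(v,k)-\phi(v,k-1)=y(v,k)/\eta,\qquad y(v,k):=\E_kY_{v\wedge\tau_0}=k-\eta\,\E_k[v\wedge\tau_0].
\]
The function $y$ is nondecreasing in $k$, and $\int_0^\infty y(v,k)dv=\E_k\int_0^{\tau_0}Y_vdv<\infty$. By the backward equation for $\phi$, the process $\phi(T'-t,|N_t|)$ has drift $W_t\,y(T'-t,|N_t|)/\eta$ on $[0,T']$. Its final value is $F(|N_{T'}|)$, and its initial value $\phi(T',0)$ is bounded in $T'$. So \eqref{eq:regid} yields
\[
R_{T'}(p)\ge\E_p\int_0^{T'}\Big(\Gamma_t-W_t\,y(T'-t,|N_t|)/\eta\Big)dt-C .
\]
Let $m>C_1+\eta$. Since $\E_m\tau_0=m/\eta$, we can choose $v_0$ with $\E_m[v_0\wedge\tau_0]\ge1+C_1/\eta$. Take $T'=T+v_0$.

If $|N_t|<m$, the integrand is at least $\Gamma_t-c\mu\,y(T'-t,m)/\eta$, and the subtracted term has bounded integral. If $|N_t|=k\ge m$, then by \eqref{eq:waste} the integrand is at least $W_t\big(\E_k[(T'-t)\wedge\tau_0]-C_1/\eta\big)$. This is at least $W_t$ for $t\le T$, and at least $-c\mu C_1/\eta$ during the last $v_0$ time units.
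\end{proof}

The next lemma shows that a policy with small regret gathers information at the same rate as $\pi_p$.

\begin{lemma}\label{lem:erg}
Let $p_1\ne p_2$, and suppose that $T^{-1}\int_0^T\Gamma_t^mdt\to0$ almost surely for all large $m$. Then, almost surely, the fraction of time spent in each state $n$ tends to $\varpi(n)$, and the Fisher information of class $i$ satisfies $I_t^{(i)}/t\to\cI_i$.
\end{lemma}

\begin{proof}
For $n\ne0$, the continuous function $\Gamma_p(n,\cdot)$ has a unique zero. Hence
\begin{equation}\label{eq:ces}
\frac1T\int_0^T\one\{N_t=n\}\,|X_t-\pi_p(n)|\,dt\to0 .
\end{equation}
The Dynkin martingales of the countably many functions $\one_n$ and $(|\cdot|-m)_+$ have bounded jumps at bounded rate, so almost surely they are all $o(T)$. Fix such a path, and let $\varpi'$ be a pointwise subsequential limit of the time fractions. The functions $\one_n$ and \eqref{eq:ces} show that $\varpi'$ satisfies the balance equations of $\pi_p$.

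The nonnegative function $(|n|-m)_+$ has drift $\lambda\one\{|n|=m\}+(W-\eta)\one\{|n|>m\}$. By the hypothesis, for large $m$,
\[
\eta\big(1-\varpi'\{|n|\le m\}\big)\le\lambda\,\varpi'\{|n|=m\}.
\]
Letting $m\to\infty$ shows that $\varpi'$ has mass one. The chain under $\pi_p$ is irreducible with bounded rates, so $\varpi'=\varpi$. Finally, the integrand of $I_t^{(i)}$ is a bounded function of state and action, continuous in the action. The last claim thus follows from \eqref{eq:ces}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}(a)]
By \eqref{eq:quad},
\[
A_t:=\int_t^{2t}\Gamma_u\,du\le Ct\sup_{u\ge t}|\widetilde p_u-p|^2 .
\]
Theorem~\ref{thm:alg}(b) shows that the $A_t$ have uniformly exponential tails. Summing over dyadic intervals in \eqref{eq:regid} gives $R_T(p)=O(\log T)$.

Let $p_1\ne p_2$. Almost surely $\Gamma_t\to0$, and $W_t=0$ when $|N_t|\ge K$, so Lemma~\ref{lem:erg} applies. Let $\mathbf S_t$ be the vector of the two scores at $p$. Its coordinates are martingales with bounded jumps and no common jumps, and $\langle\mathbf S\rangle_t/t\to\cI$ almost surely. Under these conditions the martingale functional central limit theorem \cite[Theorem~7.1.4]{ek} states that $(t^{-1/2}\mathbf S_{tv})_{v\ge0}\Rightarrow\cI^{1/2}Z$, where $Z$ is a standard planar Brownian motion. By Lemma~\ref{lem:lan} and \eqref{eq:lag},
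\[
\big(\sqrt t\,(\widetilde p_{tv}-p)\big)_{1\le v\le2}\Rightarrow\big(\cI^{-1/2}Z_v/v\big)_{1\le v\le2}.
\]
Taking $v=1$ gives the normal limit.

By Lemma~\ref{lem:erg}, the measures $\one\{N_{tv}=n\}dv$ on $[1,2]$ converge weakly to $\varpi(n)dv$, almost surely. States with $|n|\ge K$ eventually contribute nothing to $A_t$. Since the limit process is continuous, \eqref{eq:phi} yields
\[
A_t\Rightarrow\sum_{0<|n|<K}\varpi(n)\int_1^2\Phi_n\big(\cI^{-1/2}Z_v/v\big)\,dv .
\]
By the symmetry of the Gaussian law, the limit has mean $C^*(p)\log2$. Uniform integrability gives $\E_pA_t\to C^*(p)\log2$. Summing over dyadic intervals completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}(b)]
We use a Bayesian comparison, in the spirit of \cite{lai}. Suppose that the claim fails for some policy. The function $C^*$ is measurable by (a). Lemma~\ref{lem:term} and a countable union over the constants then give $C,\eps_0>0$ and a Borel set $\Theta\subset\{p_1\ne p_2\}$ of positive measure, on which $C^*\le C$ and
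\begin{equation}\label{eq:contra}
\E_p\int_0^T\Gamma_t\one\{|N_t|<K\}\,dt\le(C^*(p)-\eps_0)\log T+C,\qquad T\ge1 .
\end{equation}
For $p\in\Theta$ and large $m$ we also have $\E_p\int_0^T\Gamma_t^mdt=O(\log T)$. By Markov's inequality and the Borel--Cantelli lemma along $T=2^j$, Lemma~\ref{lem:erg} applies at every $p\in\Theta$.

Draw the parameter uniformly from $\Theta$, and write $\bar\E$ for the resulting expectation. Let $\Pi_t$ be the posterior law given $\mathcal F_t$, and define
\[
Q_t(n)=\min_x\int\Gamma_q(n,x)\,\Pi_t(dq).
\]

\emph{Step 1: the posterior is asymptotically normal.} This is a Bernstein--von Mises argument (cf.\ \cite[Chapter~10]{vdv}). Fix a Lebesgue density point $p\in\Theta$ and work under $\Prob_p$. The posterior density of $y=\sqrt t(q-p)$ is proportional to
\[
\one_\Theta(p+y/\sqrt t)\prod_{i=1}^2\exp\Big(\ell_t^{(i)}(p_i+y_i/\sqrt t)-\ell_t^{(i)}(p_i)\Big).
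\]
On bounded sets the indicator tends to one in $L^1$. By Lemmas~\ref{lem:lan} and~\ref{lem:erg}, the product equals $\exp(y\cdot\mathbf S_t/\sqrt t-\frac12y^\top\cI y+o(1))$, uniformly on bounded sets. The vectors $\mathbf S_t/\sqrt t$ are bounded in $L^2$.

For the tails, note that eventually $J_t\ge\gamma t$ for both classes. By Lemma~\ref{lem:env}, with probability at least $1-5e^{-\gamma A^2}-o(1)$, the $i$-th factor is at most $e^{-\gamma y_i^2}$ for all $|y_i|>A$. Letting $A\to\infty$, we conclude that the total variation distance between the posterior law of $y$ and $\mathcal N(\cI^{-1}\mathbf S_t/\sqrt t,\cI^{-1})$ tends to zero in probability.

\emph{Step 2: the posterior risk.} Let $\omega_n=1$ at $p$, and fix $0<a<a_n$. By continuity of the second derivative and convexity in $x$, there is $d>0$ such that, for all $q$ near $p$ and all $x$,
\[
\Gamma_q(n,x)\ge\tfrac a2\min\{(x-\pi_q(n))^2,d\}.
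\]
Insert \eqref{eq:lin} and use Step 1. For every $A>0$,
\[
t\,Q_t(n)\ge\tfrac a2\inf_{x'\in\mathbb R}\E\min\{(x'-V)^2,A\}-o_{\Prob_p}(1),\qquad V\sim\mathcal N\big(0,\mathbf b_n^\top\cI^{-1}\mathbf b_n/a_n^2\big).
\]
The law of $V$ is symmetric and unimodal, so the infimum is attained at $x'=0$. Letting $A\to\infty$ and $a\uparrow a_n$ gives
\begin{equation}\label{eq:post}
t\,Q_t(n)\ge\frac{\mathbf b_n^\top\cI^{-1}\mathbf b_n}{2a_n}-o_{\Prob_p}(1).
\end{equation}

States with $\omega_n=1/2$ contribute nothing to $C^*(p)$ for almost every $p$. Indeed, let $x_0$ be a break point of $n$. Almost every point $p$ of the set $\{q:\pi_q(n)=x_0\}$ is a density point of that set. If $\omega_n=1/2$ and $\mathbf b_n\ne0$ at such a point, the one-sided version of \eqref{eq:lin} would give $\pi_q(n)\ne x_0$ near $p$ on an open cone with vertex $p$, which is impossible.

\emph{Step 3: summation.} Fix $\vartheta>1$. All actions taken before time $\vartheta t$ are $\mathcal F_{\vartheta t}$-measurable. Conditioning on this $\sigma$-field gives
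\[
\bar\E\int_t^{\vartheta t}\Gamma_u\one\{|N_u|<K\}\,du\ge\sum_{0<|n|<K}\bar\E\Big[Q_{\vartheta t}(n)\int_t^{\vartheta t}\one\{N_u=n\}\,du\Big].
\]
By \eqref{eq:post}, Lemma~\ref{lem:erg} and Fatou's lemma, the lower limit of the right side as $t\to\infty$ is at least $(1-1/\vartheta)\,\bar\E C^*(p)$. Summing over $t=\vartheta^j$, we find
\[
\liminf_{T\to\infty}\frac1{\log T}\,\bar\E\int_0^T\Gamma_t\one\{|N_t|<K\}\,dt\ge\frac{1-1/\vartheta}{\log\vartheta}\,\bar\E C^*(p).
\]
As $\vartheta\downarrow1$ the right side tends to $\bar\E C^*(p)$. This contradicts \eqref{eq:contra}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The consistency of the estimator of \cite{BDMR} depends on neither a fixed policy nor a finite buffer. For the standard speed-up families it holds exactly when the observable quantity $J_t$ diverges. The learning algorithms ensure this by themselves, because the policies they use waste no capacity in crowded states and give every core to a job that is alone. For Algorithm 1b the resulting regret is logarithmic, with a constant that no policy can improve on a set of positive measure.

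Several questions remain. Section~\ref{sec:est} carries over to any number of classes, but the infinite-buffer control results use two classes with a common mean size and a common speed-up family. We have assumed that the Bellman equation is solved exactly, and we have not determined the regret constant when $p_1=p_2$. It would also be useful to know how $C^*$ behaves in heavy traffic, and how to choose the windows of Algorithm 1a when the parameters drift.

\end{document}
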